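# Monitoring Unate STL Without a Global Clock: A Complexity Dichotomy in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a complexity dichotomy for exact dense-time monitoring of a distributed Cyber-Physical System (CPS) with many agents. Each agent contributes one threshold predicate, read on a local clock that stays strictly within $\varepsilon$ of reference time. The specification is a bounded Signal Temporal Logic (STL) formula that is *unate*: no predicate occurs both positively and negatively. We identify a *layered* fragment, which contains the unate formulas of Koll and Abbas's DiSTL and also allows bounded response and general conjunction. For each fixed operator tree in this fragment, we compute all possibly satisfying global moments exactly. The time is polynomial in the number of agents, the signal, the Boolean subformulas and the bit length of the time bounds. For every other operator tree, monitoring a conjunction of two formulas with that tree is NP-complete. When the time bounds are also fixed, we prove a second, decidable dichotomy for unate specifications conjoined with an invariant. With fixed tree and bounds, every unate specification can be monitored in polynomial time up to any fixed error in $\varepsilon$. Both main hypotheses are needed: a single Always becomes NP-hard if one agent is read with both polarities, or if the skew may equal $\varepsilon$.

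## 1 Introduction: Monitoring Large Fleets Under Clock Skew

The agents of a distributed CPS, such as the drones of a fleet or the controllers of a grid, timestamp their outputs with their own clocks. A synchronization protocol bounds the errors of these clocks but does not remove them. One log is therefore compatible with many global executions, and a monitor must decide whether any of them satisfies a given formula.

Koll and Abbas [6] recently posed the problem of finding all possibly satisfying moments of an STL formula in this setting. Their work leaves two obstacles. The first is conjunction: two conjuncts must hold under the same alignment of the clocks, so their fragment DiSTL permits a conjunction only when one side has no temporal operator. The second is the number of agents $N$. Their monitor manipulates sets in $N+1$ dimensions, and its complexity bound has exponent $2N+2$. On their two temporal benchmarks, an outer approximation runs in real time for up to six and nine agents.

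This work removes both obstacles for a fragment of the *unate* formulas, and shows how far such a fragment can extend. Unate formulas include all three benchmarks of [6], and requirements such as "a majority of the generators is always online, and every alarm is followed within two seconds by the opening of some breaker". For these formulas, each agent's timeline can be replaced by one set of reference times, from which a few points must be deleted. The complexity of monitoring depends on whether the formula lets these deletions conflict.

*Related work.* The closest work is [6], whose model we use with a strict skew bound. Momtaz et al. [9] monitor STL under partial synchrony with an SMT solver. Bonakdarpour et al. [1] obtain a faster monitor by over-approximating the possible executions. The range we attach to a switch is their uncertainty region. Rino et al. [11] give efficient algorithms for an STL fragment under a different, distance-based notion of timing perturbation.

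Detecting a global predicate in a message-passing computation is NP-complete [3], even for unate 2-CNF predicates [8]. Our algorithms therefore rely on events being ordered only by the skew bound. For conjunctions of local predicates, Garg and Waldecker [5] characterize unavoidable satisfaction by overlapping intervals, and Stoller [12] adapts such tests to approximately synchronized clocks. Our Lemma 2 can be seen as extending the dual criterion to arbitrary monotone predicates and to temporal operators. The second dichotomy uses two known tools: the stacking of unit intervals from time-bounded verification [10], and the criterion for polynomial ambiguity of automata [13].

*Contributions.* For bounded unate formulas, one threshold per agent and a strict skew bound, we:

1. Characterize satisfaction without reference to clock alignments (Theorem 2).
2. Give an exact monitor for the layered fragment, polynomial for each fixed operator tree. Unless P = NP, no larger conjunction-closed family of trees has one (Theorem 1).
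3. Classify every temporal template with fixed time bounds, when conjoined with an invariant, as polynomial or NP-complete (Theorem 3).
4. Monitor every fixed template in polynomial time up to any fixed error in the skew (Theorem 4).

*Organization.* Section 2 gives the model, and Section 3 states the problem and the main theorem. Section 4 develops the monitor. Section 5 treats the formulas outside the fragment, and Section 6 concludes. Proofs that are sketched or omitted in the text appear in full in the appendix.

## 2 Preliminaries

All input numbers are rationals written in binary. We write $M$ for the total size of the input.

### 2.1 Signal Model

There are $N$ agents. Agent $n$ has an output signal $x_n$ on the local timeline $[0,\infty)$, and one atom $p_n$ that compares $x_n$ with a threshold.

**Assumption 1.** The truth value of $p_n$ is right-continuous in local time and switches finitely often. The monitor receives the initial values and the timestamps of the switches. The total number of switches is $m$.

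**Definition 1 (Retimings and concuts).** Fix $\varepsilon>0$. A *retiming* is a tuple $\rho=(\rho_1,\dots,\rho_N)$ of continuous, strictly increasing functions on $[0,\infty)$ with $\rho_n(0)=0$ and $|\rho_n(t)-t|<\varepsilon$. In the synchronized trace $x_\rho$, atom $p_n$ has at reference time $t$ its value at local time $\rho_n(t)$. A *concut* is a vector $(\rho_1(\omega),\dots,\rho_N(\omega),\omega)$ for some $\rho$ and $\omega$, and we say that $\rho$ *passes through* it.

The bound is strict, as in [1], whereas [6] allows equality. Section 3.1 compares the two conventions.

### 2.2 Signal Temporal Logic (STL)

A *state formula* $\alpha$ is built from $\top,\bot,p_n,\neg p_n$ with $\wedge$ and $\vee$. It may be given as a circuit, for instance a majority vote. We write STL in negation normal form:

$$\varphi::=\alpha\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_I\varphi\mid\Box_I\varphi\mid\varphi\,\mathcal U_I\,\varphi\mid\varphi\,\mathcal R_I\,\varphi ,$$

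where $I=[a,b]$ and $0\le a\le b<\infty$. As in [6], $\varphi\,\mathcal U_I\,\psi$ holds at $t$ if, for some $t'\in t+I$, $\psi$ holds at $t'$ and $\varphi$ holds on all of $[t,t']$. Release is its dual: $\varphi\,\mathcal R_I\,\psi$ holds at $t$ if, for every $t'\in t+I$, either $\psi$ holds at $t'$ or $\varphi$ holds somewhere in $[t,t']$. Also $\Diamond_I\psi=\top\,\mathcal U_I\,\psi$ and $\Box_I\psi=\bot\,\mathcal R_I\,\psi$.

We identify a trace $\sigma$ with the tuple of subsets of $\mathbb R$ on which the atoms hold. Its values before the moment of evaluation are irrelevant. The set of times at which $\varphi$ holds is $[\![\varphi]\!]_\sigma$. If $\sigma$ consists of finite unions of intervals, so does $[\![\varphi]\!]_\sigma$, and the usual bottom-up procedure computes it in polynomial time [7].

## 3 Problem Formulation

**Definition 2 (Satisfaction).** Let $A=(c_1,\dots,c_N,\omega_0)$ be a concut, called the *anchor*. Define

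$$\mathrm{Sat}_\varepsilon(\varphi,A)=\{\omega\ge\omega_0 : (x_\rho,\omega)\models\varphi\text{ for some retiming }\rho\text{ through }A\}.$$

This covers both objects studied in [6]. The possibly satisfying global moments form the set $\mathrm{Sat}_\varepsilon(\varphi,\mathbf 0)$. The *satdomain* consists of the concuts $A$ with $\omega_0\in\mathrm{Sat}_\varepsilon(\varphi,A)$. Already for $p_1\wedge\dots\wedge p_N$ the satdomain can have $2^N$ components, so we ask for a membership test and not for a list of polytopes.

### 3.1 Why Unate Formulas and a Strict Bound?

**Definition 3 (Unate formula).** A formula is *unate* if for no $n$ does it contain both $p_n$ and $\neg p_n$.

After renaming literals, we assume that a unate formula contains no negation. Its truth set then grows with the trace. The negation of a unate formula is again unate.

The strict bound changes little. Satisfaction with skew $<\varepsilon$ implies satisfaction with skew $\le\varepsilon$, which implies satisfaction with skew $<\varepsilon+2^{-B}$ for every $B$. At a given moment, the two conventions thus disagree for at most one value of $\varepsilon$. Our exact monitor computes both sides of this sandwich in time polynomial in $B$.

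Neither hypothesis can be dropped from an exact polynomial monitor, unless P = NP.

**Proposition 1.** *Deciding whether $\Box_I\alpha$ is possibly satisfied at a given moment is NP-hard in each of these cases:*

*(a) the skew bound is strict, and a single atom occurs in $\alpha$ with both polarities;*

*(b) $\alpha$ is unate, and the skew is allowed to equal $\varepsilon$.*

### 3.2 The Layered Fragment

A formula is a tree whose leaves are state formulas. Its *shape* is this operator tree with the intervals and the contents of the leaves erased. Fixing the shape places no limit on the number of agents.

**Definition 4 (Layered formulas).** *Inner* formulas $\beta$, *middle* formulas $\gamma$ and *layered* formulas $\psi$ are given by

$$\begin{aligned}
\beta&::=\alpha\mid\beta\wedge\beta\mid\beta\vee\beta\mid\Diamond_I\beta\\
\gamma&::=\beta\mid\gamma\wedge\gamma\mid\Box_I\gamma\mid\gamma\,\mathcal U_I\,\beta\mid\beta\,\mathcal R_I\,\beta\\
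\psi&::=\gamma\mid\psi\wedge\psi\mid\psi\vee\psi\mid\Diamond_I\psi\mid\gamma\,\mathcal U_I\,\psi\mid\psi\,\mathcal R_I\,\gamma .
\end{aligned}$$

The *rank* is the number of $\mathcal U$ and $\mathcal R$ nodes, plus the number of $\vee$ and $\Diamond$ nodes that have a $\Box$, $\mathcal U$ or $\mathcal R$ node below them.

Both notions depend only on the shape. Every DiSTL formula is layered, and layered shapes are closed under conjunction. A conjunction of any number of invariants $\Box_I\alpha$ and response requirements $\Box_I(\alpha\vee\Diamond_J\alpha')$ has rank zero.

> **Main Problem.** Given a distributed signal, a skew $\varepsilon$, a unate formula $\varphi$ and an anchor $A$, compute $\mathrm{Sat}_\varepsilon(\varphi,A)$. For which shapes can this be done in polynomial time?

**Theorem 1 (Dichotomy for shapes).** *Under Assumption 1 and the strict skew bound:*

*(a) For a unate layered formula of rank $k$, the set $\mathrm{Sat}_\varepsilon(\varphi,A)$ is a finite union of intervals and can be computed exactly in time $M^{O(k+1)}$.*

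*(b) If a shape $\mathsf T$ is not layered, then deciding $\omega\in\mathrm{Sat}_\varepsilon(\varphi,\mathbf 0)$ for unate formulas of shape $\mathsf T\wedge\mathsf T$ is NP-complete, for every fixed rational $\varepsilon>0$.*

*Hence, unless P = NP, the layered shapes form the unique largest conjunction-closed family of shapes each of which can be monitored in polynomial time on unate formulas.*

## 4 Exact Monitoring: Characterization and Algorithm

### 4.1 Characterizing Satisfaction

Fix the anchor $A$. A switch of agent $n$ with timestamp $t>c_n$ has the open *range* $(\mathrm{lo}(t),\mathrm{hi}(t))$, where

$$\mathrm{lo}(t)=\max(\omega_0,t-\varepsilon),\qquad \mathrm{hi}(t)=t+\varepsilon .$$

A *schedule* gives each such switch a time $\tau(t)$ in its range, strictly increasing along each agent. A retiming through $A$ yields the schedule $\tau=\rho_n^{-1}$. Conversely, a schedule yields a retiming through $A$: interpolate linearly through the origin, the anchor and the scheduled points, and continue with slope 1. The trace on $[\omega_0,\infty)$ depends only on the schedule.

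A *gap* of agent $n$ is a maximal local interval $[f,r)$ on which $p_n$ is false. We allow $r=\infty$ and ignore gaps with $r\le c_n$. A long gap forces $p_n$ to be false on a fixed interval. A short gap can be compressed almost to a point, but it cannot be removed.

**Definition 5 (Cores, windows and punctures).** Each gap has either a closed *core* or an open *window*:

- if $f\le c_n$, it has the core $[\omega_0,\mathrm{lo}(r)]$;
- if $f>c_n$ and $\mathrm{hi}(f)\le\mathrm{lo}(r)$, it has the core $[\mathrm{hi}(f),\mathrm{lo}(r)]$;
- otherwise it has the window $(\mathrm{lo}(r),\mathrm{hi}(f))$.

For $r=\infty$ the core is a closed half-line. The *envelope* is the trace $E=(E_1,\dots,E_N)$, where $E_n$ is the complement of the cores of agent $n$. A *puncturing* $P$ chooses one point, its *puncture*, in every window. The trace $E\setminus P$ is obtained by deleting each puncture from the set of its agent.

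A trace is *open* if all its sets are open. Both $E$ and $E\setminus P$ are open.

**Lemma 1.** *Let $\sigma_1\subseteq\sigma_2\subseteq\cdots$ be open traces with union $\sigma$, and let $\varphi$ contain no negation. Then the sets $[\![\varphi]\!]_{\sigma_i}$ are open, and their union is $[\![\varphi]\!]_\sigma$.*

In particular, if an open trace satisfies $\varphi$ at $\omega$, it still does after its false sets are enlarged to their closed $\eta$-neighborhoods, for some $\eta>0$. So the punctures of a satisfying puncturing can always be perturbed.

**Theorem 2.** *Let $\varphi$ be any unate formula and let $\omega\ge\omega_0$. Then $\omega\in\mathrm{Sat}_\varepsilon(\varphi,A)$ if and only if $(E\setminus P,\omega)\models\varphi$ for some puncturing $P$.*

*Proof.* Take a satisfying schedule. A gap with $f>c_n$ occupies $[\tau(f),\tau(r))$, where $\tau(f)<\mathrm{hi}(f)$ and, if $r$ is finite, $\tau(r)>\mathrm{lo}(r)$. Its interior therefore contains its core or meets its window. A gap with $f\le c_n$ occupies $[\omega_0,\tau(r))$ and contains its core. Choose each puncture inside the scheduled gap. Then $E\setminus P$ contains the scheduled trace on $[\omega_0,\infty)$, and so satisfies $\varphi$.

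Conversely, let $E\setminus P$ satisfy $\varphi$. Perturb the punctures so that they are distinct. Both endpoints of an agent's windows are nondecreasing along its gaps. Two punctures of that agent in the wrong order can therefore be exchanged between their windows, without changing $E\setminus P$. So we may assume that they increase.

Each gap is now represented by a core or a point. These objects are disjoint and ordered as the gaps are. Indeed, let $[f,r)$ precede $[f',r')$. The case of two points was just settled. For two cores, $\mathrm{lo}(r)<\mathrm{hi}(r)\le\mathrm{hi}(f')$. For a core followed by a point $w'$, $\mathrm{lo}(r)\le\mathrm{lo}(r')<w'$. For a point $w$ followed by a core, $w<\mathrm{hi}(f)\le\mathrm{hi}(f')$.

Schedule the start of each gap $\eta$ before its object, and its end $\eta$ after, omitting starts with $f\le c_n$ and ends at infinity. A window lies in the ranges of both switches of its gap, so for small $\eta$ this is a schedule. It satisfies $\varphi$ for small $\eta$ by Lemma 1. ∎

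*Remark.* The proof uses only that $\mathrm{lo}$ and $\mathrm{hi}$ are nondecreasing and that $\omega_0\le\mathrm{lo}<\mathrm{hi}$. It also never uses the truth value at a switching instant after the anchor. For the anchor $\mathbf 0$, right-continuity can thus be replaced by the condition that every true or false stretch has positive length.

**Example 1.** Let $\varepsilon=1$ and $A=\mathbf 0$. Suppose agent 1 has the single gap $[3,4)$ and agent 2 the single gap $[2,5)$. They give the window $(3,4)$ and the core $[3,4]$. The envelope satisfies $\Box_{[0,6]}(p_1\vee p_2)$ at time 0. No retiming does, because the puncture must fall in the core.

### 4.2 The Monitor

There may be a puncture for every agent, so we cannot search through their joint positions. We show that for layered formulas they can be placed separately, once a few times have been chosen.

An *obligation* $(\beta,J)$ requires an inner formula $\beta$ to hold throughout a closed interval $J$. A leaf of $\beta$ is *rigid with offset $d$* if every $\Diamond$ above it has a one-point interval and these points sum to $d$. Let $\beta^{n,d}$ be $\beta$ with $p_n$ replaced by $\bot$ in its rigid leaves of offset $d$. For a finite set $\mathcal O$ of obligations, put

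$$\mathrm{Bad}_n=\bigcup_{(\beta,J)\in\mathcal O}\ \bigcup_{d\text{ an offset in }\beta}\Big(d+\big(J\setminus[\![\beta^{n,d}]\!]_E\big)\Big).$$

This set is closed by Lemma 1.

**Lemma 2.** *Some trace $E\setminus P$ meets all obligations in $\mathcal O$ if and only if*

*(C1) $E$ meets all of them, and*

*(C2) no window of any agent $n$ is contained in $\mathrm{Bad}_n$.*

*Proof.* Passing from $E$ to $E\setminus P$ removes only finitely many points from the truth set of an inner formula. It removes none if the top operator is $\Diamond_{[a,b]}$ with $a<b$. Both claims follow by induction, because a nondegenerate interval that meets an open set meets it in infinitely many points.

So punctures affect $\beta$ at time $t$ only through its rigid leaves, and a leaf of offset $d$ is read only at $t+d$. If the only puncture at any of these times belongs to agent $n$ and lies at $t+d$, then $\beta$ has at $t$ the value that $\beta^{n,d}$ has in $E$.

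Necessity of (C1) follows by monotonicity. A puncture of agent $n$ in $\mathrm{Bad}_n$ violates an obligation by itself, which gives (C2).

Conversely, assume both conditions. For every window $W$ of agent $n$, the set $W\setminus\mathrm{Bad}_n$ is nonempty and open. Choose the punctures in these sets one at a time, so that no two differ by a difference of offsets, including zero. Each choice has to avoid only finitely many points. Now let $(\beta,J)\in\mathcal O$ and $t\in J$. At most one puncture lies at $t$ plus an offset. If there is none, $\beta$ holds by (C1). If there is one, $\beta$ holds because that puncture is outside $\mathrm{Bad}_n$. ∎

*From formulas to obligations.* Start with the requirement "$\varphi$ at $\omega$", where "at $s$" means "on $[s,s]$". Rewrite each requirement on a non-inner formula by the table below. The last four rules take priority for requirements of the form "at $s$". Throughout, $I=[a,b]$, $u$ is a fresh variable, and semicolons denote conjunction.

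| Requirement | Replacement |
|---|---|
| $\psi\wedge\psi'$ on $J$ | $\psi$ on $J$; $\psi'$ on $J$ |
| $\Box_I\gamma$ on $[s,s']$ | $\gamma$ on $[s+a,s'+b]$ |
| $\gamma\,\mathcal U_I\,\beta$ on $[s,s']$ | $u\in s'+I$; $\gamma$ on $[s,u]$; $\beta$ at $u$; $\Diamond_I\beta$ on $[s,s']$ |
| $\beta\,\mathcal R_I\,\beta'$ on $[s,s']$ | $\Diamond_{[0,a]}\beta\vee\Diamond_{[a,a]}\beta'$ on $[s,s']$; $\beta\,\mathcal R_I\,\beta'$ at $s'$ |
| $\psi\vee\psi'$ at $s$ | ($\psi$ at $s$) or ($\psi'$ at $s$) |
| $\Diamond_I\psi$ at $s$ | $u\in s+I$; $\psi$ at $u$ |
| $\gamma\,\mathcal U_I\,\psi$ at $s$ | $u\in s+I$; $\gamma$ on $[s,u]$; $\psi$ at $u$ |
| $\psi\,\mathcal R_I\,\gamma$ at $s$ | ($\gamma$ on $s+I$) or ($u\in[s,s+a]$; $\psi$ at $u$) or ($u\in s+I$; $\gamma$ on $[s+a,u]$; $\psi$ at $u$) |

Each way of resolving the alternatives gives a *plan*: a list of difference constraints and obligations. Every endpoint in a plan is a variable, possibly $\omega$, plus a constant. Plans do not depend on the trace.

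**Lemma 3.** *A unate layered formula $\varphi$ of rank $k$ has at most $3^k$ plans, each of polynomial size and with at most $k$ variables besides $\omega$. An open trace satisfies $\varphi$ at $\omega$ if and only if it meets the obligations of some plan, for some values of the variables that obey the plan's constraints.*

**Algorithm 1.**

1. Compute the envelope and the windows for the anchor $A$.
2. For each plan, compute the sets $[\![\beta]\!]_E$ and $[\![\beta^{n,d}]\!]_E$ for its obligations.
3. Find all values of $(\omega,u_1,\dots,u_k)$ with $\omega\ge\omega_0$ that satisfy the plan's constraints, (C1) and (C2).
4. Return the union, over all plans, of the projections onto $\omega$.

*Proof of Theorem 1(a).* Correctness follows from Theorem 2 and Lemmas 3 and 2, since the existential choices of a puncturing, a plan and its variables commute.

Steps 1 and 2 take polynomial time per plan. The conditions in Step 3 are inclusions between sets built from polynomially many intervals. They depend only on the order of the endpoints, and each endpoint is a constant or a variable plus a constant. So the conditions are constant on every face of an arrangement of $M^{O(1)}$ hyperplanes in $\mathbb R^{k+1}$.

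There are $M^{O(k+1)}$ faces. We list them, with a rational point in each, by inserting one hyperplane at a time and testing sign patterns by linear programming. We then test each listed point. The projection of an accepted face is a point or an open interval, also found by linear programming. ∎

**Example 2.** The three benchmarks of [6] are unate and have ranks 0, 1 and 1. The slowest there is $\Diamond_{[1,2]}\Box_{[0,3]}(p_1\vee\dots\vee p_N)$. Call a window of agent $n$ *trapped* if it is disjoint from $\bigcup_{n'\ne n}E_{n'}$. By Lemma 2, the formula is possibly satisfied at $\omega$ exactly when, for some $u\in\omega+[1,2]$, the interval $[u,u+3]$ lies in $\bigcup_nE_n$ and contains no trapped window. One sweep that counts the true envelopes finds these sets. All satisfying moments are obtained with $O((N+m)\log(N+m))$ arithmetic operations.

## 5 Beyond the Fragment: Hardness and Approximation

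*Proof sketch of Theorem 1(b).* A shape that is not layered has a branch with a universal, an existential and another universal operator. It can therefore express $\Box(\alpha\vee\Box\alpha')$ or $\Box\Diamond\Box\alpha$. Given a CNF formula, we use one agent per clause, whose puncture selects a literal of that clause. One copy of the shape expresses an invariant that enforces this selection. The other copy forbids selecting opposite literals. ∎

This reduction uses time bounds that depend on the input. A designer may instead fix the whole temporal requirement and let only the fleet grow. A *template* $\theta$ is a negation-free formula over placeholders $a_1,\dots,a_h$, with fixed rational intervals. Placeholders may repeat. An instance $\theta[\alpha_1,\dots,\alpha_h]$ substitutes negation-free state formulas for them.

The *guarded problem* for $\theta$ is to decide whether

$$\omega\in\mathrm{Sat}_\varepsilon\big(\theta[\alpha_1,\dots,\alpha_h]\wedge\Box_I\alpha_0,\ A\big),$$

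where $\alpha_0$ is also negation-free and everything except $\theta$ is part of the input.

**Theorem 3 (Dichotomy for templates).** *There is a decidable property of templates, tameness, such that the guarded problem is in P for every tame template and NP-complete for every other template. All templates without $\mathcal U$ and $\mathcal R$ are tame. The guarded problem for $\Box_{[0,1]}(a_1\vee(a_2\,\mathcal U_{[0,1]}\,a_3))$ is NP-complete.*

*Proof sketch.* Encode the envelope as a word. The maximal sets of positions that can be punctured together are recognized by a finite automaton. Either there are polynomially many such sets and we try each, or the automaton has two different cycles over the same word. Repeating that word creates independent binary choices, which encode SAT. ∎

The hardness disappears if the monitor is allowed a fixed tolerance in the skew.

**Theorem 4 (Approximation).** *For every template $\theta$ and rational $\delta>0$, there is an algorithm that takes an instance $\varphi$ of $\theta$, a signal, $\varepsilon$, $A$ and $\omega$. It accepts if $\omega\in\mathrm{Sat}_\varepsilon(\varphi,A)$ and rejects if $\omega\notin\mathrm{Sat}_{\varepsilon+\delta}(\varphi,A)$. It runs in time $F(\theta,\delta)\cdot M^{O(1)}$, where $F$ is computable and the exponent is an absolute constant.*

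*Proof sketch.* Round all ranges outward to a grid. Punctures then have boundedly many types, and punctures of one type can be placed next to each other. It suffices to try every ordered list of distinct types. ∎

Theorem 4 covers every unate STL formula. Applied to $\neg\varphi$, it also decides, to the same tolerance, whether *all* retimings satisfy $\varphi$.

## 6 Conclusion

For bounded unate STL with one threshold per agent and a strict skew bound, general conjunction is compatible with exact monitoring in time polynomial in the number of agents. Unless P = NP, the layered shapes form the largest conjunction-closed family for which this holds. With fixed time bounds, the boundary for the guarded problem is decidable, and every template is tractable at any fixed tolerance.

We have not implemented the algorithms, and those of Section 5 depend heavily on the template. The classification of templates without the accompanying invariant remains open.

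## A Proofs

Two devices are used repeatedly.

*Warps.* A *warp* is an increasing bijection of $\mathbb R$ that fixes the integers and commutes with $t\mapsto t+1$. If a formula has integer bounds, applying a warp to a trace applies it to all truth sets. In particular, truth at integer times is preserved.

*Markers and probes.* The reductions use the anchor $\mathbf 0$ and the moment $\omega=2\varepsilon$. We measure times from $\omega$, in a unit for which the interval of interest $[0,L]$ satisfies $L\le\varepsilon$.

A *marker* for $[s,s']\subseteq[0,L]$ is an agent whose only gap is $[s-\varepsilon,s'+\varepsilon)$. Its core is $[s,s']$. For a finite union $Z$ of closed intervals, let $\mathrm{out}(Z)$ be the conjunction of the atoms of their markers. In every $E\setminus P$, this formula is false exactly on $Z$.

A *probe* is an agent whose only gap is $[L-\varepsilon,\varepsilon)$. Its window is $(0,L)$. If its atom is $y$, and $V\subseteq(0,L)$ is a finite union of open intervals, then the invariant

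$$\Box_{[0,L]}\big(y\vee\mathrm{out}([0,L]\setminus V)\big)$$

holds exactly when its puncture lies in $V$. We say that it *confines* the probe to $V$. One invariant can confine any number of probes.

### A.1 Proposition 1

(a) We reduce from Vertex Cover [4], with vertices $1,\dots,q$ and budget $\kappa\le q$. Put $L=2q+1$. Vertex $i$ has the cell $(2i-1,2i)$, and $Z$ is the complement of all cells in $[0,L]$. Each edge $K$ has a probe $y_K$, and $Z_K$ is the complement in $[0,L]$ of the two cells of its endpoints. One further atom $z$ starts false and has $\kappa$ true pulses, all timestamped in $(0,L)$. Consider $\Box_{[0,L]}\alpha$, where

$$\alpha=(\neg z\vee\mathrm{out}(Z))\wedge\bigwedge_K\big(y_K\vee(z\wedge\mathrm{out}(Z_K))\big).$$

Under any retiming, markers are false on their cores and each probe is false somewhere in $(0,L)$. If the formula holds, $z$ is false on $Z$, so it is true in at most $\kappa$ cells. For every edge it is true in the cell of an endpoint. These cells give a cover.

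Conversely, take a cover of size $\kappa$. Schedule the pulses of $z$ strictly inside its cells, compress each probe's gap inside a suitable pulse, and compress the markers' gaps close to their cores. The formula then holds.

(b) We reduce from Set Splitting [4]. Give each element $i$ an agent whose only gap is $[2\varepsilon,4\varepsilon)$ in absolute local time. Require $\bigwedge_K\bigvee_{i\in K}p_i$ on $[2\varepsilon,4\varepsilon]$, where $K$ ranges over the given sets.

Each gap starts no later than $3\varepsilon$ and ends no earlier. So every atom is false at $3\varepsilon$ or on an interval immediately before it. The atoms true at $3\varepsilon$ and those true immediately before form disjoint sets. If the invariant holds, both meet every $K$, which gives a splitting.

Conversely, given a splitting, schedule the gaps of one side on $[3\varepsilon-\eta,3\varepsilon)$ and those of the other on $[3\varepsilon,3\varepsilon+\eta)$. The non-strict bound permits this, and the invariant holds. ∎

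### A.2 Lemma 1

We use induction on the formula. Atoms, constants, $\wedge$ and $\vee$ are immediate, and $\Diamond,\Box$ are special cases of $\mathcal U,\mathcal R$.

For $\varphi\,\mathcal U_I\,\psi$, let $O_i$ be the set of $(t,d)\in\mathbb R\times I$ such that, in $\sigma_i$, $\varphi$ holds on $[t,t+d]$ and $\psi$ holds at $t+d$. Since $[t,t+d]$ is compact, the $O_i$ are open in $\mathbb R\times I$ and their union is the corresponding set for $\sigma$. Projection onto $t$ preserves openness and unions.

For $\varphi\,\mathcal R_I\,\psi$, let $K_i$ be the set of $(t,d)\in\mathbb R\times I$ such that, in $\sigma_i$, $\varphi$ fails throughout $[t,t+d]$ and $\psi$ fails at $t+d$. These sets are closed and decreasing, and their intersection is the corresponding set for $\sigma$. Since $I$ is compact, their projections are closed and projection commutes with the intersection. The projections are exactly the sets where the Release fails. ∎

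### A.3 Lemma 3

By the grammar, every requirement not of the form "at $s$" concerns a middle formula, so some rule always applies. Only nodes counted in the rank create variables or alternatives. Each creates at most one variable and three alternatives. It remains to show that every rule is an equivalence on open traces. Only three rules do not restate the semantics.

*Until on $[s,s']$.* If the Until holds throughout, let $u$ be its witness at $s'$. Then $\gamma$ holds on $[s,s']$ and on $[s',u]$, and the other requirements are clear. Conversely, let $t\in[s,s']$, and choose $t'\in t+I$ where $\beta$ holds. Since $u\ge t+a$, the time $\min(t',u)$ lies in $t+I$ and witnesses the Until at $t$.

*Release on $[s,s']$.* Necessity follows by taking $t'=t+a$ in the definition. Conversely, let $t\in[s,s']$ and $t'\in t+I$. If $t'-a\le s'$, use the first requirement at $t'-a\in[t,s']$. Otherwise $t'\in s'+I$, and we use the Release at $s'$. In both cases, $\beta'$ holds at $t'$ or $\beta$ holds somewhere in $[t,t']$.

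*Release at $s$.* Each alternative implies the Release. Suppose that the Release holds and the first alternative fails. By Lemma 1, there is a first $t^*\in s+I$ at which $\gamma$ fails. Then $\psi$ holds at some $u\in[s,t^*]$. If $u\le s+a$, the second alternative holds. Otherwise, by openness, we can decrease $u$ so that $s+a<u<t^*$, and the third holds. ∎

### A.4 Theorem 1(b)

*Membership in NP.* This holds for all unate formulas. Scale time so that every input number is an integer. Warps then preserve cores and windows. There are at most $m$ punctures, so a warp moves them to multiples of $1/(m+1)$. Guess such a puncturing, evaluate the formula on $E\setminus P$, and apply Theorem 2.

*A forbidden branch.* Call an edge of a shape *universal* if it leads to the argument of $\Box$, the left argument of $\mathcal U$, or the right argument of $\mathcal R$. Call it *existential* if it leads to an argument of $\vee$, $\Diamond$ or $\mathcal R$, or to the right argument of $\mathcal U$. Induction on the shape, by cases on its root, shows that:

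- a shape is inner iff it has no universal edge;
- it is middle iff no branch has an existential edge and a later universal edge;
- it is layered iff no branch has three distinct edges that are, in order, universal, existential and universal.

Mark three such edges in $\mathsf T$. With the interval $[0,0]$, the operators $\Diamond,\Box$ are the identity, $\mathcal U$ is $\wedge$, and $\mathcal R$ is $\vee$. Any subtree can thus be made equal to any state formula, by putting that formula at all its leaves. Every unmarked step of the branch can be made the identity, using $\top$ or $\bot$ as a side argument.

A universal edge can express $\Box_{[0,c]}\psi$, since this equals both $\psi\,\mathcal U_{[c,c]}\top$ and $\bot\,\mathcal R_{[0,c]}\psi$. An existential edge can express $\alpha\vee\psi$ if its node is $\vee$ or $\mathcal R$, and $\Diamond_{[0,c]}\psi$ otherwise. So $\mathsf T$ expresses every invariant $\Box_{[0,c]}\alpha$. It also expresses every formula of at least one of the forms

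$$\Box_{[0,c]}(\alpha\vee\Box_{[0,d]}\alpha'),\qquad \Box_{[0,c]}\Diamond_{[0,c']}\Box_{[0,d]}\alpha .$$

*The reduction.* Take a CNF formula with variables $v_1,\dots,v_q$, and put $L=20q+30$. The literals $v_i$ and $\neg v_i$ have the *zones*

$$Z_i^+=(20i+1,20i+2),\qquad Z_i^-=(20i+5,20i+6).$$

Each clause has a probe, and $Y$ is the conjunction of all probe atoms. One copy of $\mathsf T$ confines each probe to the zones of its clause's literals. Call such a puncturing *consistent* if no variable has both zones punctured. A consistent puncturing exists iff the CNF formula is satisfiable. We express consistency in either of the two forms.

For the first form, let $\alpha_\pm=Y\vee\mathrm{out}\big(\bigcup_i\overline{Z_i^\pm}\big)$. The formula

$$\Box_{[0,L]}(\alpha_+\vee\Box_{[0,5]}\alpha_-)$$

fails iff a puncture in a positive zone is followed within 5 units by one in a negative zone. This happens iff both zones of some variable are punctured.

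For the second form, the *cells* of $v_i$ are $(20i,20i+3)$ and $(20i+4,20i+7)$. Their middle thirds are its zones. Let $\alpha=Y\wedge\mathrm{out}(Z)$, where $Z$ is the complement of all cells in $[0,L]$. Within $[0,L-2]$, the formula $\Box_{[0,2]}\alpha$ holds exactly on the open first thirds of the unpunctured cells. Consider

$$\Box_{[0,20q]}\Diamond_{[0,25]}\Box_{[0,2]}\alpha .$$

For $t\in[0,20q]$, the interval $[t,t+25]$ contains $[20i,20i+5]$, where $i=\max(1,\lceil t/20\rceil)$. So consistency implies the formula. For $t=20i-10$, the interval meets only the cells of $v_i$. So the formula implies consistency.

Theorem 2 completes the reduction. ∎

### A.5 Theorem 3

Membership in NP was shown in A.4. Scale time so that the bounds of $\theta$ are integers, and measure it from $\omega$. Let $H$ be an integer exceeding the sum of these bounds. Truth at 0 depends only on $[0,H)$.

**Words.** Let $\Sigma=\{0,1\}^{h\times H}$, ordered entrywise, with columns $0,\dots,H-1$. The *letter at* $s\in[0,1)$ records in column $j$ the values of the placeholders at $j+s$. Partition $[0,1)$ into $\ell$ intervals, possibly single points, on which the letter is constant. This gives a word of length $\ell$.

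Number the integer translates of these pieces in time order, and take the placeholders to be false from $H$ on. By induction, every subformula is constant on each piece. Indeed, $\varphi\,\mathcal U_{[a,b]}\psi$ holds on piece $i$ iff, for some $i'\in[i+a\ell,i+b\ell]$, $\psi$ holds on piece $i'$ and $\varphi$ on pieces $i,\dots,i'$. Release is dual.

Writing a piece as a pair (column, position) makes this a first-order condition on the word. By Büchi's theorem [2], monadic second-order conditions on finite words are effectively regular. So the words satisfying $\theta$ form an effectively regular language $\mathcal L$, with three properties:

- (W1) Raising letters preserves membership, by monotonicity.
- (W2) Repeating a letter or removing a repetition does not affect membership. Any word can be realized on half-open pieces, and these can be split.
- (W3) For $g\le b$ and $r\ge1$, the factors $bgb$ and $b(gb)^r$ are interchangeable. This follows from (W1), (W2) and $b\,g^{2r-1}b\le b(gb)^r\le b\,g\,b^{2r-1}$.

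**Tameness.** Let $\Gamma$ be the set of pairs $(b,g)$ of letters with $g\le b$ that differ in at most one column. A *board* is a nonempty word $w=(b_1,g_1)\cdots(b_\ell,g_\ell)$ over $\Gamma$ such that:

- consecutive letters $b_i,b_{i+1}$ are comparable;
- for $0<j<H$, column $j$ of $b_1$ is at most column $j-1$ of $b_\ell$.

For a set $S$ of positions, form $w\langle S\rangle$ by writing $b_ig_ib_i$ for $i\in S$ and $b_ib_ib_i$ for $i\notin S$. Call $S$ *safe* if $w\langle S\rangle\in\mathcal L$. Subsets of safe sets are safe.

The condition "$w$ is a board and $S$ is a maximal safe set" is monadic second-order. Construct a deterministic automaton for it over $\Gamma\times\{0,1\}$, and delete the states on no accepting run. Call $\theta$ *tame* if no state has two different closed walks that read the same word over $\Gamma$. This is decidable by reachability in the product of the automaton with itself.

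Suppose $\theta$ is tame. Within a strongly connected component, a walk is determined by its endpoints and its word over $\Gamma$, since two such walks could be closed by a common return. An accepting run over $w$ is therefore determined by its final state and by its boundedly many transitions between components, together with their positions. This is the polynomial-ambiguity argument of [13]. So a board has polynomially many maximal safe sets. They can be listed in polynomial time as the accepting paths of the automaton unrolled along $w$.

**Tame templates are in P.** Reject if $E$ violates the invariant. Otherwise form the sets $\mathrm{Bad}_n$ for the invariant, and replace each window $W$ of agent $n$ by $V=W\setminus\mathrm{Bad}_n$. By the proof of Lemma 2, distinct punctures preserve the invariant iff each lies in its set $V$. If $V$ has a point outside $[0,H]$, its puncture can be placed harmlessly, and we discard that window.

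Cut $[0,1)$ at 0 and at the fractional parts of all endpoints of the cores and of the sets $V$. Build $w$ from left to right. At a cut point where the envelope gives the letter $b$, write $(b,b)$. For an open piece with letter $b$, write the list of all pairs $(b,g)\in\Gamma$, repeated $m+1$ times. The truth sets of the state formulas in $E$ are open, so $w$ is a board.

A puncture in $(0,H)$ whose fractional part lies in an open piece lowers the letter there from $b$ to some $g$, with $(b,g)\in\Gamma$. We say that it *fits* the positions of that piece labelled $(b,g)$. This depends only on its agent, column and piece. Accept iff some maximal safe set contains, for every remaining window, a position fitted by a point of its set $V$.

If a satisfying puncturing exists, perturb it so that the fractional parts are distinct and avoid the cut points. The repetitions let us assign the punctures of the remaining windows to fitting positions, in the order of their fractional parts. By (W1) and (W2) these positions form a safe set, which extends to a maximal one.

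Conversely, suppose the test accepts. Choose punctures that fit the selected positions, with distinct fractional parts ordered as those positions are. The resulting word lies in $\mathcal L$ by (W1)–(W3). Theorem 2 now gives correctness.

**Other templates are NP-hard.** Two different closed walks give words $w_-,w_*,w_+$, sets of positions $S_-,S_+$ in the outer words, and distinct sets of positions $S_0,S_1$ in $w_*$. For every $q$, the word $w=w_-w_*^qw_+$ is a board. For every $c\in\{0,1\}^q$, the set $S(c)$ formed from $S_-,S_{c_1},\dots,S_{c_q},S_+$ is maximal safe. In particular, $S_0$ and $S_1$ are incomparable. Fix $i_0\in S_0\setminus S_1$ and $i_1\in S_1\setminus S_0$.

Given a CNF formula with $q$ variables, form the following sets of positions of $w$, called *requests*:

1. the singleton of each position in $S_-$ or $S_+$;
2. in each copy of $w_*$, the set $\{i,i'\}$ for all $i\in S_0$ and $i'\in S_1$;
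3. for each clause, the set containing $i_1$ in copy $t$ for each of its literals $v_t$, and $i_0$ in copy $t$ for each of its literals $\neg v_t$.

A set meeting the requests of the first two kinds contains $S_-$, $S_+$, and all of $S_0$ or all of $S_1$ in each copy. If it is safe, it therefore equals some $S(c)$ by maximality. The set $S(c)$ meets all requests iff $c$ satisfies the CNF formula. So the formula is satisfiable iff some safe set meets all requests.

It remains to realize $w$ by signals. Put $L=\varepsilon=H$ and $\ell=|w|$. Let cell $(i,j)$ be $j+[(i-1)/\ell,\,i/\ell]$. For each position $i$, choose a column $j_i$ outside which $b_i$ and $g_i$ agree. Give each request $R$ a probe, and let the invariant confine it to the interiors of the cells $(i,j_i)$ with $i\in R$.

Let $Y$ be the conjunction of the probe atoms. For the placeholder $a_e$, let $B_e$ be the union of the cells $(i,j)$ with $b_i(e,j)=0$, and $G_e$ the union of those with $g_i(e,j)=0$. Substitute

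$$\alpha_e=\mathrm{out}(B_e)\wedge\big(Y\vee\mathrm{out}(G_e)\big).$$

On the envelope, the letter inside the $i$-th piece is $b_i$. At a boundary it is the minimum of two comparable neighbors, and hence one of them. At 0 it is $b_1$, by the second condition on boards. A puncture inside cell $(i,j_i)$ produces the letter $g_i$. By (W2) and (W3), the instance of $\theta$ holds iff the set of punctured positions is safe. This proves NP-hardness.

**Templates without Until and Release.** The *profile* of a word records, for each subformula and column, the first and last positions where the subformula is true and where it is false, if any. Words of a given length have polynomially many profiles.

Take two words of equal length and profile, and mix them position by position. We claim that at each position, every subformula has the values it had in the word that supplied the letter. Once this holds for a subformula, its part of the profile is unchanged. The induction is immediate for Boolean operators and one-point intervals. For $a<b$, the operators $\Diamond_{[a,b]}$ and $\Box_{[a,b]}$ inspect a suffix of one column, some full columns, and a prefix of another. Their values are thus determined by the profile of their argument, which proves the claim.

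Hence, if $S,S'$ are safe and $w\langle S\rangle,w\langle S'\rangle$ have the same profile, then $S\cup S'$ is safe. There is at most one maximal safe set per profile. A template that is not tame has $2^q$ maximal safe sets on boards of length $O(q)$, so $\theta$ is tame.

**The hard example.** Use the probes and invariant of A.4, with a unit so small that $[0,L]$ also fits within one original time unit. Substitute $\alpha_+$ for $a_1$, $\alpha_-$ for $a_2$, and $\mathrm{out}\big(\bigcup_i[20i,20i+7]\big)$ for $a_3$. The first disjunct fails only at punctures in positive zones. At a puncture in $Z_i^+$, the Until holds iff $Z_i^-$ is unpunctured. So this instance expresses consistency. ∎

### A.6 Theorem 4

Choose a time unit of length at most $\delta$ that divides all bounds of $\theta$. Measure time from $\omega$, so that $\omega_0\le0$, and let $H$ be an integer exceeding the sum of the bounds. Replace the ranges by

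$$\mathrm{lo}(t)=\max(\omega_0,\lfloor t-\varepsilon\rfloor),\qquad\mathrm{hi}(t)=\lceil t+\varepsilon\rceil .$$

They contain the ranges for $\varepsilon$ and are contained in those for $\varepsilon+\delta$. It suffices to decide exactly whether a satisfying schedule exists for them. By the remark after Theorem 2, that theorem applies.

All nonnegative endpoints of cores and windows are now integers. A window not contained in $(0,H)$ can be punctured outside $[0,H]$, and we discard it.

The *type* of a puncture in $(j,j+1)$ is the pair $(j,D)$, where $D$ is the set of placeholders whose state formulas are false there when it is the only puncture. The type depends only on $j$ and the agent. There are at most $H2^h$ types.

For a list $(j_1,D_1),\dots,(j_r,D_r)$ of distinct types, possibly empty, define an open trace on the placeholders. Start from the truth sets of their state formulas in $E$, and make the placeholders in $D_i$ false at $j_i+i/(r+1)$. Accept iff, for some list, this trace satisfies $\theta$ at 0 and every remaining window offers a puncture of a listed type. The number of lists depends only on $\theta$ and $\delta$, and each is tested in polynomial time.

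Suppose a satisfying puncturing exists. Perturb it so that its fractional parts are distinct and nonzero. Among the punctures of the remaining windows, keep one of each type, and drop all other punctures. By monotonicity the formula still holds. List the kept types in the order of their fractional parts. A warp takes the resulting trace of the placeholders to the trace of this list on $[0,\infty)$, so the algorithm accepts.

Conversely, suppose a list is accepted. By Lemma 1, its trace still satisfies $\theta$ when each deleted point is enlarged to a small interval inside its unit cell. For each window, put a puncture of a listed type in the interval of that type, keeping all punctures distinct. The actual truth sets of the state formulas contain those of the trace with enlarged deletions. So $E\setminus P$ satisfies $\varphi$. ∎
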